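# Learning Near-Pareto-Optimal Conventions Privately from Correlated Payoff Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study whether two agents in an unknown repeated game can agree on a near-Pareto-optimal convention while learning almost nothing else about each other. Actions are public, payoffs are noisy and private, and no cryptographic assumption is made. Suppose that at one known joint action the two payoffs take the same finite number of values, with a joint law that is nonsingular and imperfectly correlated by a fixed margin. We show that agents who follow our algorithm can then implement any stable, efficiently computable selection rule with statistical leakage $\eta$, in time polynomial in $1/\eta$ and the size of the problem. The noise law is unknown and itself stays hidden. In contrast, on a family of coordination games with independent noise, privacy and Pareto optimality force one agent to be a near-dictator. On the same family with correlated noise, avoiding a dictator while hiding the correlation from agents who deviate takes exponential time.

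## 1 Introduction

Agents that learn to coordinate also learn about each other, and what they learn can be exploited in later negotiations. Wang and Sandholm [19] therefore asked whether agents can reach a Pareto-optimal convention without coming to know each other's preferences. Their algorithm avoids explicit signalling, but they give no bound on what its history of play reveals. We consider a strong form of their question: *can the agents learn a fair, near-Pareto-optimal convention and essentially nothing else?*

The answer depends on the payoff noise. With independent noise, a learner that is private and Pareto-efficient must almost always give one fixed agent its favorite convention (Theorem 2). If the noise at one known joint action is correlated in the sense of Definition 1, two agents who follow the algorithm can privately implement any stable rule in polynomial time (Theorem 1). This includes approximate utilitarian, egalitarian and Nash-product rules.

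It is classical that a *known* noisy correlation supports secure computation. Here the correlation is part of the secret. For example, let agent $i$ receive 1 when a common uniform shock falls below $u_i$, and 0 otherwise, where $u_1<u_2$. The squared correlation of the payoffs is $u_1(1-u_2)/(u_2(1-u_1))$, so an agent who measures it learns the other's expected payoff. Our main technical result converts an unknown correlation into a fixed, known one, without allowing either agent to measure the former.

## 2 Definitions and background

### 2.1 Games with noisy payoffs

Agents 1 and 2 have actions $1,\dots,N$, where $N\ge2$. A joint action $a$ yields a payoff pair in $[0,1]^2$ drawn from an unknown law, independently across rounds, with means $u_1(a),u_2(a)$. Each agent sees the joint actions and its own payoffs, and has private coins. Let $G_i$ be the list of agent $i$'s own payoff distributions.

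Following [19], a *convention* is a strict pure Nash equilibrium, and a *coordination game* is a game with $N$ conventions. A joint action is *$\epsilon$-PO* if no convention improves both agents' payoffs by more than $\epsilon$.

**Definition 1 [Regular noise]** *Suppose that at some joint action each payoff lies in a known set of $s\ge2$ values. Let $P$ be the $s\times s$ matrix of joint probabilities, with marginals $p,q$, and put*
$$\rho=\det P\Big/\sqrt{\textstyle\prod_v p_v\prod_v q_v}.$$
*The noise is $\gamma$-regular if all $p_v,q_v\ge\gamma$ and $\gamma\le|\rho|\le1-\gamma$.*

For binary payoffs, $\rho$ is the usual correlation coefficient. Every nonsingular $P$ with positive entries is $\gamma$-regular for some $\gamma>0$ (see Section 3.2), so the condition is generic among such matrices.

### 2.2 Leakage and selection rules

A *learner* is a pair of strategies that runs for a bounded number of rounds. Its last joint action is the *outcome* $O$. The *transcript* $V_0$ is the sequence of joint actions. Agent $i$'s *view* $V_i$ consists of the transcript and all its payoffs and coins. Distances between laws are in total variation unless stated otherwise.

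**Definition 2 [Leakage]** *A learner has leakage $\eta$ on a class of games if there are randomized maps $S_0,S_1,S_2$, called simulators, such that in every game of the class $(V_i,O)$ is within $\eta$ of $(S_i(G_i,O),O)$ for $i=0,1,2$. Here $G_0$ is empty.*

Thus an agent with unlimited memory and computing power learns essentially only the outcome and its own payoff distributions. An outside observer learns essentially only the outcome.

**Definition 3 [Stable rule]** *A selection rule $F$ maps the expected payoffs $u=(u_1,u_2)$ to a lottery over joint actions. It is $\Lambda$-stable if $F(u)$ and $F(u')$ are always within $\Lambda\|u-u'\|_\infty$. It is efficient if it can be sampled within distance $\eta$ in time polynomial in the input length, $\Lambda$ and $1/\eta$.*

### 2.3 Learning and secure computation: Necessary background

Several learning rules select efficient outcomes without observing the other agents' payoffs [17, 19, 21]. They restrict the information that the rule uses, but do not bound the information that play reveals.

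With only public communication, few functions can be computed with unconditional privacy [13]. Brandt and Sandholm [2] proved impossibility results of this kind for social choice. Our Theorem 2 is a robust result in the same spirit, and combines the rectangle property of protocols with an argument in the style of Arrow.

The standard remedy is *oblivious transfer* (OT). An OT sample gives $(s_0,s_1)$ to agent 1 and $(c,s_c)$ to agent 2, for independent uniform bits $s_0,s_1,c$.

**Circuit evaluation [1, 7].** *Consider a Boolean circuit with $m$ gates, inputs divided between the agents, and a public output. Agents who follow the protocol can evaluate it with $O(m)$ OT samples and announced bits, so that each agent's view can be generated exactly from its input and the output.*

All announcements in this protocol are masked by fresh random bits, apart from the opening of a fresh sharing of the output. So they can also be generated from the output alone.

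OT can be built from known noisy channels and correlations [5, 11], and from some channels whose noise level is uncertain or adversarial [4, 6, 10]. Those results protect the transferred bits and do not require the noise level to remain hidden. Closer to our setting, Narayanan, Mishra and Prabhakaran [16] study private inference about an unknown joint law, but their positive result assumes a separate supply of OT. We obtain OT from the unknown law itself.

## 3 An efficient algorithm for correlated noise

Fix $\gamma$ and a known joint action with $\gamma$-regular noise. Write $z=\rho^2\in[\gamma^2,(1-\gamma)^2]$.

The algorithm first turns payoffs into weakly correlated Gaussians. It then extracts pairs of signs that carry no side information. It combines these into a pair whose correlation is almost independent of $z$, and uses such pairs for OT.

### 3.1 Sources and their composition

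An agent announces a bit by playing action 1 or 2. Payoffs from these rounds are unused and can be simulated from $G_i$, so we omit them.

A *source* is a law $Q$ of a pair $(x_1,x_2)$, possibly depending on $P$. A protocol *realizes* $Q$ with error $\xi$ if agent $i$ outputs $x_i$ and, for $i=0,1,2$, the triple $(V_i,x_1,x_2)$ is within $\xi$ of
$$(S_i(G_i,x_i),x_1,x_2),\qquad (x_1,x_2)\sim Q.$$
Here $x_0$ is empty, and the simulators do not depend on the game. We use two rules.

* **Substitution.** Suppose a protocol uses $n$ ideal samples in expectation. Replacing each by a realization with error $\xi$ adds at most $n\xi$ to its error or leakage.
* **Repetition.** A *trial* ends in public success or failure and has outputs only on success. It has *rate* $q$ and error $\xi$ if the definition above holds with the status determined by a coin of known bias $q$, shown to the simulators. Repeating it until success realizes the source with error $\xi/q$.

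Both follow by coupling each call with a simulated call and taking a union bound.

Let $K$ be a large precision parameter and $R=(1-\gamma)^{2K}\le1/2$. A source is *available* if, for every constant $C$, it can be realized with error $O(e^{-CK})$ in time $e^{O(K)}$. It suffices to bound the expected time of the simulated run, since Markov's inequality then allows a fixed deadline. Real numbers are computed to $O(K)$ digits, which makes rounding errors negligible.

Throughout, $r=z^k$ for an integer $k$ with $K\le k\le C_0K$, where $C_0$ is any constant. Thus $r\le R$. Implied constants may depend on $\gamma,C,C_0$, but not on $K$ or the game.

### 3.2 From payoffs to Gaussian pairs and designs

**Lemma 1** *A pair of standard Gaussians with correlation $r$ is available.*

*Proof.* Play the known joint action $s$ times. Let $\Xi_i$ be the determinant of the $s\times s$ zero-one matrix whose $l$th row indicates agent $i$'s $l$th payoff. (Determinants are used similarly in peer prediction [12].) Then $\Xi_i\in\{0,\pm1\}$ has mean zero, and its variance is $\alpha_1=s!\prod p_v$ or $\alpha_2=s!\prod q_v$.

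Put $\zeta_i=\Xi_i/\sqrt{\alpha_i}$. The rows are conditionally independent, so multilinearity gives
$$E[\zeta_1\mid\text{agent 2's payoffs}]=\rho\,\zeta_2,$$
and symmetrically. In particular $\rho$ is the correlation of $\zeta_1$ and $\zeta_2$. If $P$ is positive, then $|\rho|<1$, because one can vanish without the other.

Let $U_i$ be a product of $2k$ independent copies of $\zeta_i$. It has mean 0 and variance 1, and $|U_i|\le b:=\gamma^{-sk}=e^{O(K)}$. Given agent 2's payoffs, $U_1$ has mean $rU_2$. Let $T_i$ be the sum of $n$ independent copies of $U_i$, divided by $\sqrt n$. Agent $i$ outputs $x_i$, equal to $T_i$ plus a private uniform variable on $[0,w]$. Nothing is announced.

By the mean central limit theorem [8], a sum of independent centered variables bounded by $\beta$ is within 1-Wasserstein distance $O(\beta)$ of the normal law with the same variance. Given agent 2's payoffs, $T_1$ has mean $rT_2$. Its conditional variance is an average of $n$ independent variables in $[0,b^2]$ with mean $1-r^2$. So its conditional law has expected Wasserstein distance $O(b^2/\sqrt n)$ from $\mathcal N(rT_2,1-r^2)$.

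Adding the uniform variable turns Wasserstein distance $d$ into total variation at most $d/w$. Hence, given agent 2's view, $x_1$ is on average within $O(b^2/(w\sqrt n)+w)$ of $\mathcal N(rx_2,1-r^2)$. The same bound compares $x_2$ with $\mathcal N(0,1)$. The simulator draws agent 2's view from its conditional law given $x_2$, which depends only on $G_2$. Agent 1 is symmetric. Take $w=e^{-CK}$ and $n=\lceil b^4/w^4\rceil$.

Finally, agent $i$ does not know $\alpha_i$, and estimates it from $e^{O(K)}$ separate plays. By Hoeffding's inequality, this changes $T_i$ by at most $w^2$ except with probability $w$. The joint law of payoffs and outputs, which determine the views, then changes by $O(w)$. ∎

Relative to its marginals, the Gaussian pair has the density given by Mehler's formula:
$$M_r(x,y)=\frac{1}{\sqrt{1-r^2}}\exp\frac{2rxy-r^2(x^2+y^2)}{2(1-r^2)}=\sum_{l\ge0}\frac{r^l}{l!}H_l(x)H_l(y).\tag{1}$$
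Here $H_l$ are the Hermite polynomials, with $H_1(x)=x$.

Fix a constant integer $D\ge2$. A *design* $\pi$ is a probability law with positive weights on a finite list of real nodes, such that $\sum_x\pi(x)H_l(x)=0$ for $1\le l<2D$. Different nodes may have the same value. Such moment matching is a standard way to imitate a Gaussian input [20].

Any list $y_1,\dots,y_n$ can be included in a design. Take the $2D$ Gauss–Hermite nodes, with weights $w_j$ and Lagrange polynomials $\ell_j$. Give each $y_i$ a small weight $c$, and give the $j$th quadrature node weight $w_j-c\sum_i\ell_j(y_i)$. This preserves the integral of every polynomial of degree below $2D$. If $n$ and the $|y_i|$ are bounded by constants, so are the number of nodes, their values and their reciprocal weights. We call such a design *bounded*.

**Lemma 2** *For a bounded design $\pi$, the source with law proportional to $\pi(x)\pi(y)M_r(x,y)$ can be realized with error $O(R^D)$ in time $e^{O(K)}$.*

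*Proof.* Let $\varphi$ be the standard normal density and $c$ its minimum on the intervals $[x,x+1]$, over all nodes $x$. Put $w_1=R^{2D}$ and $w_2=R^D$. Given a Gaussian pair $(X,Y)$, agent 1 adopts node $x$ with probability
$$c\,\pi(x)\mathbf 1\{x\le X\le x+w_1\}/\varphi(X),$$
and announces only whether it adopted a node. If it did, agent 2 does the same with $Y$ and $w_2$. The trial succeeds if both adopt.

By (1), $H_l(x)^2/l!\le2^lM_{1/2}(x,x)$. Hence $\sum_x\pi(x)M_r(x,y)-1=O(R^{2D})$, both in $L^2(\varphi)$ and uniformly for bounded $y$. Also, moving $X$ by $w_1$ changes the conditional law of $Y$ by $O(w_1)$. Therefore
$$E\big|\Pr(\text{1 adopts}\mid Y)-cw_1\big|=O(R^{4D}).$$
Similarly, given $X$ and adoption by agent 1, agent 2 adopts with probability $cw_2(1+O(R^D))$. So each view, restricted to failure, is within $O(R^{4D})$ of its law at $r=0$, which is known.

On success, the density on the two windows is
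$$c^2\pi(x)\pi(y)M_r(X,Y)=c^2\pi(x)\pi(y)M_r(x,y)(1+O(R^D)).$$
Up to this relative error, the nodes have the desired law, and $X,Y$ are independent and uniform in their windows. The trial thus has rate $c^2R^{3D}$ and error $O(R^{4D})$. Apply repetition and Lemma 1. ∎

### 3.3 Removing the side information

An agent's node carries a magnitude as well as a sign, and the magnitude tells the agent how reliable its sign is. We want to keep only samples with prescribed magnitudes. Announcing which samples qualify would leak $r$, at an order too low for our purposes. We cancel this leak by further announcements whose own leaks have higher order.

A *state* $(\mu,\nu,\kappa)$ consists of two finitely supported laws and a kernel $\kappa(a,b)$, which is a power series in $r$ with constant term 1. It represents private labels $a,b$ with joint law proportional to $\mu(a)\nu(b)\kappa(a,b)$. Write
$$\mu\kappa(b)=\sum_a\mu(a)\kappa(a,b),\qquad \kappa\nu(a)=\sum_b\nu(b)\kappa(a,b).$$
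The state is *flat* if $\mu\kappa\equiv1$ on $\operatorname{supp}\nu$ and $\kappa\nu\equiv1$ on $\operatorname{supp}\mu$, modulo $r^D$. We allow two moves from a flat state.

* **Append** a design $\pi$ at level $j\ge1$. The state becomes $(\mu\otimes\pi,\ \nu\otimes\pi,\ \kappa(a,b)M_{r^j}(x,y))$, which is flat by (1).
* **Filter:** replace $\mu$ or $\nu$ by a law carried by its support, provided that the resulting state is flat.

The next lemma is the core of the construction. Its condition on $\mu'\kappa$ is vacuous when $j=1$.

**Lemma 3** *Let $(\mu,\nu,\kappa)$ be flat and $1\le j\le D$. Let $\mu'$ be a law on a proper subset of $\operatorname{supp}\mu$, with $\mu'\kappa\equiv1\pmod{r^j}$ on $\operatorname{supp}\nu$. Then a sequence of moves with $3^{D-j}$ filters, appending only at levels below $D$, leads to a flat state in which:*

1. *agent 1's appended coordinates are functions of $a$, and agent 2's are functions of $b$;*
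2. *in terms of $a$ and $b$, the state is $(\mu',\nu,\kappa')$ with $\kappa'\equiv\kappa\pmod{r^j}$.*

*The same holds with the agents exchanged.*

*Proof.* We use downward induction on $j$, for both agents at once. If $j=D$, one filter suffices. Otherwise write
$$\mu'\kappa(b)\equiv1+r^jh(b)\pmod{r^{j+1}}.$$
By flatness, $\sum_b\nu(b)\,\mu'\kappa(b)=\sum_a\mu'(a)\,\kappa\nu(a)\equiv1\pmod{r^D}$. Hence $E_\nu h=0$. With $S=\operatorname{supp}\mu'$, put
$$g(a)=\frac{\mathbf 1_S(a)-\mu(S)}{1-\mu(S)},$$
so that $E_\mu g=0$ and $E_{\mu'}g=1$.

Append at level $j$ a design that includes all the values $g(a)$ and $-h(b)$. From now on work modulo $r^{j+1}$. The kernel is $\kappa(a,b)+r^jxy$. We apply the induction hypothesis three times.

(i) Change agent 1's law to that of $(a,g(a))$ with $a\sim\mu$. The hypothesis holds because the averaged kernel is $\mu\kappa(b)+r^jy\,E_\mu g\equiv1$. The kernel becomes $\kappa(a,b)+r^jg(a)y$.

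(ii) Change agent 2's law to that of $(b,-h(b))$ with $b\sim\nu$. The averaged kernel is $\kappa\nu(a)-r^jg(a)E_\nu h\equiv1$. The state now has laws $\mu,\nu$ and kernel $\kappa(a,b)-r^jg(a)h(b)$.

(iii) Change $\mu$ to $\mu'$. The averaged kernel is $1+r^jh(b)-r^jh(b)E_{\mu'}g\equiv1$.

Each application uses $3^{D-j-1}$ filters and makes its new coordinates functions of earlier ones. Both conclusions follow. ∎

The moves do not depend on the value of $r$. The same induction shows that all appended designs are bounded in terms of $D$ and bounds on the initial data. These data are the support sizes, the reciprocal weights of $\mu,\mu',\nu$, and the first $D$ coefficients of $\kappa$.

Let $B(\lambda)$ be the source on signs $\sigma,\tau\in\{\pm1\}$ with law proportional to $e^{\lambda\sigma\tau}$. Put $L(r)=r/(1-r^2)$.

**Lemma 4** *The source $B(tL(r))$ is available, uniformly over known $t\in[-1,1]$.*

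*Proof.* Take a bounded design $\pi$ that includes $t$ and 1. Split each node $x$ into two nodes $(\sigma,x)$, of value $\sigma x$ and weight $\pi(x)/2$. The result is again a design. A sample of its source gives the agents $(\sigma,x)$ and $(\tau,y)$. The unsigned labels $x,y$ form the flat state
$$\big(\pi,\ \pi,\ \tfrac12(M_r(x,y)+M_r(x,-y))\big).$$
Apply Lemma 3 with $j=1$ to concentrate agent 1's law at node $t$. Flatness now says that the kernel itself is 1 modulo $r^D$ on the supports. So one more filter may concentrate agent 2's law at node 1.

We turn these moves into a trial. The agents draw all appended samples at the start, using Lemma 2 with parameter $r^j$ at level $j$. Unused samples do not affect flatness. We therefore have one kernel $\kappa^*$ and a bounded sequence of flat states $(\mu_n,\nu_n,\kappa^*)$.

To perform a filter from $\mu_{n-1}$ to $\mu_n$, agent 1 announces "keep" with probability $c_n\mu_n(a)/\mu_{n-1}(a)$, where $c_n$ is the least positive weight of $\mu_{n-1}$. Otherwise the trial fails. Agent 2 filters in the same way. With ideal samples, the probability of labels $(a,b)$ together with $n$ initial keeps is
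$$c_1\cdots c_n\,\mu_n(a)\nu_n(b)\kappa^*(a,b)/Z,\qquad Z=1+O(R^D).$$
By flatness, the sum over $b$ is $c_1\cdots c_n\,\mu_n(a)(1+O(R^D))$, and similarly for the sum over $a$. The remainders are uniform in $t$, because all nodes are bounded and (1) is analytic in $r$. Thus each agent's label, jointly with the announcements, is within $O(R^D)$ of its law at $r=0$. Its filter coins can be simulated from these data.

Each sign separately is uniform and independent of all unsigned labels and announcements. On success, all unsigned labels are known constants, and the signs have law proportional to $M_r(\sigma t,\tau)$. By (1), this law is $B(tL(r))$.

The trial has rate $\Omega(1)$ and error $O(R^D)$. Choose $D\ge C/(2\gamma)$ and apply repetition. ∎

### 3.4 Cancelling the unknown correlation

Conditioning samples of $B(\lambda)$ and $B(\lambda')$ to have equal products $\sigma\tau$ gives $B(\lambda+\lambda')$, as in advantage distillation [15]. Testing equality directly would reveal the parameters. We use instead the parity bisection of [3], whose answers are fair coins by von Neumann's symmetry argument [18].

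**Adding two parameters**

1. For a power of two $n\ge2$, take samples $(\sigma_l,\tau_l)$ of $B(\lambda)$ and $(\sigma'_l,\tau'_l)$ of $B(\lambda')$, for $l=1,\dots,n$. Put $e_l=\sigma_l\sigma_l'\tau_l\tau_l'$.
2. To *query* a set $I$, the agents announce $\prod_I\sigma_l\sigma'_l$ and $\prod_I\tau_l\tau'_l$. The *answer* is $\prod_Ie_l$.
3. Query the whole set. If the answer is $+1$, fail.
4. Query one half of the current set and pass to the half whose product is $-1$. Continue until one index remains.
5. Let $l$ be the other index of the last pair, so that $e_l=+1$. Output $(\sigma_l,\tau_l)$.

**Lemma 5** *Repeating this trial realizes $B(\lambda+\lambda')$ with error at most $|\lambda\lambda'|^n$. The simulated run uses $4n$ samples in expectation.*

*Proof.* The products $\sigma_l\tau_l$ and $\sigma_l'\tau_l'$ are jointly independent of either agent's own signs. The $e_l$ are independent with mean $\theta=\tanh\lambda\tanh\lambda'$. So the first answer is within $|\theta|^n/2$ of a fair coin.

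Given the previous answers, the $e_l$ in the current set are independent copies conditioned on having product $-1$. Exchanging the two halves shows that every later answer is exactly fair.

Given all answers and either agent's signs, the selected product $\sigma_l\tau_l$ has its conditional law given $e_l=+1$. This law is proportional to $e^{(\lambda+\lambda')\sigma_l\tau_l}$. Hence an agent's view is simulated by fair answers and uniform signs, with its output inserted at position $l$. For the observer, $\sigma_l$ is masked by $\sigma'_l$, so the transcript is independent of the outputs. The trial has rate $1/2$ and error $|\theta|^n/2$. ∎

**Lemma 6** *The source $B(1/2)$ is available.*

*Proof.* Put $m=\lceil2K/\gamma^2\rceil$ and
$$f(z)=\sum_{j=K}^m\binom mjz^j(1-z)^{m-j}.$$
Chernoff's bound gives $1-e^{-K/4}\le f(z)\le1$ for $\gamma^2\le z\le1$. The polynomial $f$ contains only the powers $z^K,\dots,z^m$, and its absolute coefficients sum to at most $3^m$.

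Since $L(r^j)=r^j+O(r^{j+1})$, for every integer $d_0$ there are constants $c_j$ with $r=\sum_{1\le j<d_0}c_jL(r^j)+O(r^{d_0})$. Choose a constant $d_0$ with $3^mR^{d_0}\le e^{-K}$, and substitute this expansion for each power in $f$. We obtain known numbers $b_l,k_l$ with
$$\sum_{l=1}^nb_lL(z^{k_l})=1+O(e^{-K/4}),$$
where $n=O(K)$, $K\le k_l\le d_0m$ and $\sum|b_l|=e^{O(K)}$. Pad with zero terms so that $n$ is a power of two.

Choose $J=O(K)$ with $J\ge K$ and $2^{J/2}\ge n(1+\sum|b_l|)$. Label the leaves of a complete binary tree of depth $J$ by $2^J/n$ consecutive copies of the list
$$2^{-J-1}n\,b_l\,L(z^{k_l}),\qquad l=1,\dots,n.$$
Label each internal node by the sum of its children's labels. The root has label $1/2+O(e^{-K/4})$.

A label at depth $d$ has absolute value at most $2^{-d/2}$. Indeed, if the node covers at least $n$ leaves, its label is $2^{-d}$ times the root's. Otherwise its absolute value is at most $2^{-J/2}$.

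Realize the leaves by Lemma 4 and the internal nodes by Lemma 5. At depth $d$, use as block length the least power of two that is at least $10J/(d+1)$. Each such call has error at most $2^{-10J}$ and makes at most $80J/(d+1)$ child calls in expectation. The expected number of calls at any depth is therefore at most
$$(80J)^J/J!\le(80e)^J<2^{8J}.$$
Internal nodes contribute error at most $J2^{-2J}$. Realize each leaf with error $O(2^{-9J})$. The total error is $O(e^{-K/4})$ and the time is $e^{O(K)}$. Rescaling $K$ gives any required error exponent. ∎

The remaining step is a version of the erasure construction of [5].

**Lemma 7** *OT samples are available.*

*Proof.* Take $K6^K$ blocks, each of $2K$ samples $(\sigma_l,\tau_l)$ of $B(1/2)$. In each block, agent 1 announces all products $\sigma_1\sigma_l$. Agent 2 then has $2K$ copies of $\sigma_1$, each independently wrong with probability $1/(1+e)$.

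Call a block *clear* if the copies all agree, and *blank* if they split evenly. Each event has probability at least $6^{-K}$, so both kinds occur except with probability $2e^{-K}$. Agent 2 picks a uniform block of each kind and announces the two in random order. Agent 1 outputs their two signs $\sigma_1$. Agent 2 outputs the position $c$ of the clear block and the common value of its copies.

That value is wrong with probability at most $e^{-2K}$. The blank block's sign is uniform given agent 2's view. The kinds of the blocks are exchangeable and independent of agent 1's signs, so her view is independent of $c$. The announced products are independent of the signs $\sigma_1$, so the transcript is independent of the outputs, up to the errors already counted. ∎

### 3.5 Learning how to play

**Learning how to play (correlated noise)**

1. Play every joint action $O((1+\Lambda/\eta)^2\log(N/\eta))$ times, on a fixed schedule. Each agent privately computes its empirical means $\hat u_i$.
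2. Generate OT samples by Lemma 7, using fresh plays.
3. Use circuit evaluation to sample $F(\hat u_1,\hat u_2)$. The circuit's random string is the exclusive-or of two private uniform strings.
4. Play the resulting joint action.

**Theorem 1** *Fix $\gamma>0$, and let $F$ be an efficient $\Lambda$-stable rule. Consider all $N\times N$ games whose noise at one known joint action is $\gamma$-regular. For every $\eta\in(0,1)$, agents who follow the algorithm achieve leakage $\eta$ on this class, with an outcome law within $\eta$ of $F(u_1,u_2)$. They use $\mathrm{poly}(N,\Lambda,1/\eta)$ rounds and computation, where the polynomial depends on $\gamma$.*

*Proof.* First suppose the OT samples are ideal. By Hoeffding's inequality, $\|\hat u-u\|_\infty\le\eta/\Lambda$ except with probability $\eta$. Condition on Step 1 payoffs for which this holds, and on agent $i$'s random string. The outcome law is then within $O(\eta)$ of $F(u)$.

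Thus agent $i$'s Step 1 payoffs and random string are within $O(\eta)$ of being independent of $O$. Their law depends only on $G_i$. The simulator draws them and then runs the simulator for circuit evaluation. The observer's view consists of a fixed schedule and the announcements of that evaluation, so it is simulated from $O$.

The circuit has size $m=\mathrm{poly}(N,\Lambda,1/\eta)$. With $K=O(\log(m/\eta))$, Lemma 7 supplies all OT samples with total error $\eta$ in polynomial time. Apply substitution and rescale $\eta$. ∎

**Corollary 1** *Let $W:[0,1]^2\to\mathbb R$ be polynomial-time computable and 1-Lipschitz in the maximum norm. In coordination games satisfying the noise assumption of Theorem 1, there is a learner with leakage $\eta$ and time $\mathrm{poly}(N,1/\epsilon,1/\eta)$ such that, with probability at least $1-\eta$:*

* *the outcome is an $\epsilon$-Nash equilibrium whose $W$-value is at least that of every convention, minus $\epsilon$;*
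* *the outcome is a convention, if every unilateral deviation from a convention loses more than $\epsilon$.*

*For $W=\min(u_1,u_2)$ or $W=(u_1+u_2)/2$, such an outcome is $\epsilon$-PO.*

*Proof.* Draw a threshold, and a bonus for each joint action, independently and uniformly from $[0,\epsilon]$. Consider the joint actions at which neither agent can gain more than the threshold by deviating. Among them, choose the one that maximizes $W$ plus the bonus. If there is none, choose $(1,1)$.

Changing payoffs by at most $\Delta$ reverses each threshold test or pairwise comparison with probability at most $2\Delta/\epsilon$. So this rule is $3N^4/\epsilon$-stable, and the same estimate controls rounding. Every convention passes the test, which gives the first claim and Pareto optimality. Each column contains a convention, so under the gap assumption no other joint action passes. ∎

The choice $W=u_1u_2/2$ gives the Nash product.

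## 4 Limits on private learning

We now show that Theorem 1 extends neither to independent noise nor to agents who deviate.

Fix $0<\epsilon<0.1$. A *type* is a vector in $[0.6,1]^N$ whose largest entry exceeds all others by more than $\epsilon$. The index of that entry is its *favorite*. For types $u,v$, the game $\Gamma_\rho(u,v)$ has binary payoffs, with means $(u_a,v_a)$ at $(a,a)$ and $1/2$ off the diagonal. The two payoffs are independent, except at $(1,2)$, where they have correlation $\rho$.

We write $a$ for the convention $(a,a)$. A learner is *$\delta$-efficient* if its outcome is an $\epsilon$-PO convention with probability at least $1-\delta$. Let $x^a$ be the type with entry 1 at $a$ and $0.6$ elsewhere. Let $x^{ab}$ be the same type with entry $0.8$ at $b$.

### 4.1 Independent noise

**Theorem 2** *Suppose a learner is $\delta$-efficient and has leakage $\eta$ on the games $\Gamma_0(u,v)$, where $12\delta+68\eta<1/3$. Then there is one agent whose favorite is the outcome with probability at least $1-13\delta-68\eta$ in all these games, regardless of running time.*

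*Proof.* Let $P_{uv}$ be the law of the transcript, and $P_{uv}(a)$ the probability of outcome $a$. By independence, the probability of a transcript $h$ is a function of $(h,u)$ times a function of $(h,v)$. Hence
$$P_{uv}(h)P_{u'v'}(h)=P_{uv'}(h)P_{u'v}(h).\tag{2}$$
Let $s^v_a$ be the transcript law produced by agent 2's simulator. We may assume it is carried by transcripts with outcome $a$. Then $P_{uv}$ is within $\eta$ of $\sum_aP_{uv}(a)s^v_a$, and similarly for agent 1. This is all we use about leakage.

Say that a type *admits* $a$ if the outcome is $a$ with probability at least $1/3$ against some opposing type with favorite $a$.

*Claim.* If agent 2's types $v$ and $v'$ both admit every $a$ in a set $A$, then for all $u$,
$$P_{uv}(A)\le12P_{uv'}(A)+68\eta.\tag{3}$$
The same holds with the agents exchanged.

Whenever $a$ has probability at least $1/3$, the transcript law conditioned on $a$ is within $3\eta$ of each simulator's law. If $v$ admits $a$ against $w$, pass through the profiles $(w,v)$, $(w,x^a)$ and $(x^a,x^a)$. This shows that $s^v_a$ is within $15\eta$ of the conditional law at $(x^a,x^a)$. So $s:=s_a^v$ and $s_a^{v'}$ are within $30\eta$.

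Let $v'$ admit $a$ against $u'$. Call a transcript with outcome $a$ *bad* if $s=0$, or $P_{u'v}>2s$, or $P_{u'v'}<s/6$. The second condition has $s$-probability at most $\eta$. The third has $s$-probability at most $66\eta$, since
$$\sum_h\big(s(h)/3-P_{u'v'}(h)\big)_+\le10\eta+\eta.$$
So all bad transcripts with outcomes in $A$ have total $P_{uv}$-probability at most $68\eta$. On the others, (2) gives $P_{uv}\le12P_{uv'}$. This proves the claim.

Write $a\to_ib$ if agent $i$ has a type that admits $b$ and values $a$ more than $\epsilon$ above $b$. We cannot have both $a\to_1b$ and $a\to_2b$. Indeed, let $u,v$ be such types, and let $u$ admit $b$ against $v''$. The type $v''$ admits its own favorite $b$, so (3) gives
$$1/3\le P_{uv''}(b)\le12P_{uv}(b)+68\eta\le12\delta+68\eta,$$
a contradiction.

At $(x^{ab},x^{ba})$, only $a$ and $b$ are $\epsilon$-PO. Hence $a\to_1b$ or $b\to_2a$, for every ordered pair. It follows that on each pair $\{a,b\}$ one agent has both arrows and the other has neither. Say that the former *yields*.

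The same agent yields on every pair. Otherwise there are distinct $a,b,c$ such that agent 2 yields on $\{a,b\}$ and agent 1 on $\{b,c\}$. At $(x^{ca},x^{bc})$, only $b$ and $c$ are $\epsilon$-PO. So $a\to_1b$ or $b\to_2c$, a contradiction.

Suppose agent 2 always yields, and let $v$ have favorite $c$. For $a\ne c$, only $a$ and $c$ are $\epsilon$-PO at $(x^{ac},v)$. Outcome $c$ has probability below $1/3$, as otherwise $a\to_1c$. So $v$ admits $a$, and it also admits $c$. Thus every type of agent 2 admits every convention.

Given $u$ with favorite $b$, apply (3) with $v'=x^b$ and $A$ the set of conventions other than $b$. We get $P_{uv}(A)\le12\delta+68\eta$. Outcomes that are not conventions add at most $\delta$. ∎

### 4.2 Agents who deviate

Call a learner *$\eta$-robust* if, whenever one agent follows it and the other uses any strategy, the latter's views in $\Gamma_{1/2}(u,v)$ and $\Gamma_{1/4}(u,v)$ are within $\eta$, for all $u,v$. These two games have identical marginals. A trusted mediator who announced a sample of $F(u_1,u_2)$ would therefore reveal nothing that distinguishes them.

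**Theorem 3** *Let $\eta\le1/2$. Suppose a $T$-round learner is $\eta$-robust, and is $\delta$-efficient with leakage $\eta$ on the games $\Gamma_{1/4}(u,v)$. Then there is one agent whose favorite is the outcome with probability $1-O(\delta+\eta\log(T/\eta))$ in all these games. The implied constant is absolute.*

*Proof.* Fix $u,v$. Let $X,Y\in\{0,1\}^T$ list the agents' payoffs at successive plays of $(1,2)$. The probability of transcript $h$ given $X,Y$ factors as $f_h(X)g_h(Y)$. Let $\bar f_h,\bar g_h$ be the means under the uniform law. Let $A_\rho$ be the operator that averages a function over a $\rho$-correlated input. It contracts $L^1$, and $A_\rho A_{\rho'}=A_{\rho\rho'}$.

Let agent 2 deviate by feeding fresh fair coins to the learner in place of $Y$. Then $(h,Y)$ has probability $2^{-T}\bar g_h\,A_\rho f_h(Y)$. The unobserved entries of $Y$ are independent fair coins, so robustness gives
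$$\sum_h\bar g_h\|A_{1/2}f_h-A_{1/4}f_h\|_1\le2\eta.$$
By contraction, the same bound holds for each pair of correlations $2^{-j},2^{-j-1}$ with $j\ge1$. At correlation $2^{-J}$, the pair $(X,Y)$ is within $T2^{-J}$ of independence. Taking $J=\lceil\log_2(T/\eta)\rceil$ gives
$$\sum_h\bar g_h\|A_{1/2}f_h-\bar f_h\|_1\le\theta:=2(J+1)\eta.\tag{4}$$
The symmetric bound holds as well.

At correlation $1/4$, the lists $X,Y$ are conditionally independent $1/2$-correlated copies of one uniform list. So when both agents comply, $h$ has probability $E[A_{1/2}f_h\cdot A_{1/2}g_h]$. At correlation 0 it has probability $\bar f_h\bar g_h$. For nonnegative numbers,
$$(ab-a'b')_+\le b(a-a')_++a(b-b')_+.$$
With (4), this shows that the two transcript laws are within $\theta$.

The proof of Theorem 2 used only transcripts. It therefore applies on $\Gamma_0$ with parameters $\delta+\theta$ and $\eta+2\theta$, and its conclusion transfers to $\Gamma_{1/4}$ at a further cost $\theta$. If these parameters violate its numerical hypothesis, the present statement is vacuous for a large enough implied constant. ∎

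In particular, for small $\delta$, a robust learner that stays a constant distance from dictatorship needs $2^{\Omega(1/\eta)}$ rounds as $\eta\to0$.

## 5 Conclusions and future research

We studied whether agents can learn a fair, near-Pareto-optimal convention and essentially nothing else. With independent payoff noise this is impossible. With regular correlated noise at one known joint action, two agents who follow the algorithm can do it in polynomial time, and the correlation that they use remains hidden from both.

The positive result establishes feasibility only: its constants and the degree of its polynomial depend on $\gamma$ and are very large. It remains open whether the time can be made polynomial in $1/\gamma$. We also leave open singular or continuous noise, an unknown location of the regular joint action, and games with more than two agents.
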